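# Recovering causation links in stochastic nonlinear systems under hidden forcing smoother than the noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The response of one variable to a kick on another is the physical measure of a causal link. Inferring it from unperturbed data normally requires that no common cause be hidden. We show that a regularity condition can replace this requirement. Consider a stationary Langevin system $dX_t=b(t,X_t)\,dt+dW_t$, observed in continuous time, where $b$ is an unknown random force field that receives no feedback from the system. Suppose that $b$ and its spatial gradient are Hölder continuous with exponent $\alpha>1/2$, with sub-Gaussian local norms. We prove that, within this class, the law of $X$ determines the joint law of $X$ and $b$, and hence every response function. No genericity, parametric form, bound on the number of hidden causes or separation of time scales is assumed. The exponent is sharp: for every $\alpha<1/2$, two systems can have the same observed law and opposite causal arrows. For additive forcing, $\alpha>1/k$ suffices among drifts that have no projection equal to a polynomial of degree less than $k$. These are identifiability results, and no finite-sample rate is claimed.

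## I. Introduction

Two signals may vary together because one drives the other, or because both are driven by something that was not recorded. An experiment separates the two cases: one perturbs the first signal and measures the average change in the second. This identifies causation with response, in the sense of statistical physics [1,2].

When experiments are impossible, the response has to be inferred from a time series. Chibbaro, Furtlehner, Marchetta, Pantea and Rossetti [3] do this for nonlinear systems by learning the dynamics and perturbing the learned model. They observe that Granger causality and transfer entropy are reliable only if the right variables have been selected. Their own examples, however, are fully observed. With a hidden forcing, a regression of increments on the state mixes the internal force with the conditional mean of the forcing, and the learned response is in general wrong.

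The known remedies need additional structure. For paleoclimate records, Baldovin et al. [4] filter out the forcing by assuming that it is much slower than the system. Other approaches use instrumental variables [5], linear models with conditions on the graph [6], or parametric near-linear models [7]. In regression, one can exploit a confounder that is smoother than the exposure or spectrally sparse [8,9]. On the negative side, Lucente et al. [10] show that the correlations of a linear system with colored noise do not in general separate the response from the noise.

In this work we allow the hidden causes to change the whole force field, with arbitrary strength and on the time scale of the system itself. We assume stationarity, additive white noise on the observed variables, no feedback on the hidden causes, and sub-Gaussian local Hölder norms. We obtain three results.

1. If the force is smoother than Brownian motion, the observed law determines the law of the force field and all responses (Theorem 1). There are no exceptional systems.
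2. Below this threshold, even the direction of a link can be undetermined (Theorem 2).
3. For additive forcing, a sufficiently nonlinear drift lowers the threshold (Theorem 3). This applies to the three-particle model of [2,3].

The proof uses several classical ideas. The bridges of a diffusion are described by the reciprocal characteristics of Krener and Clark [11,12]. We show that when these characteristics are random, their joint law with the path can be extracted from the law of the path alone. To do so we average the Onsager–Machlup weight [13] over rapidly switching paths, in the manner of Young's relaxed controls [14]. We then recover the force from its characteristics by a uniqueness argument of the "one force, one solution" type, known for the forced Burgers equation [15]. For random walks in a static random environment, a related reconstruction problem was solved in [16].

The article proceeds as follows. Section II defines the model and states the main theorem. Section III introduces the quantities that can be computed from data. Section IV proves the main theorem. Sections V and VI treat rough forcing in linear and nonlinear systems. One derivation is deferred to Appendix A.

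## II. Definition of causality with hidden forcing

We consider $d$ observed variables that obey

$$dX_t=b(t,X_t)\,dt+dW_t,\qquad t\in\mathbb R. \tag{1}$$

Any constant nondegenerate noise covariance can be read from the quadratic variation of $X$ and reduced to this form by a linear change of variables. The field $b$ contains both the internal interactions and the action of all hidden causes. Throughout, $\nabla$ acts on the space variable.

**Definition.** A *forced system* is a stationary pair $(X,b)$ solving (1), where $X$, $b$ and $\nabla b$ are continuous. We require that, for each $s$, the process $(W_t-W_s)_{t\ge s}$ is a Brownian motion independent of $\bigl(b,(X_r)_{r\le s}\bigr)$. The system has *regularity* $\alpha\in(0,1]$ if, for each $R$, the Hölder norm

$$M_R=\|b\|_{C^\alpha}+\|\nabla b\|_{C^\alpha}\quad\text{on }[0,R]\times\{|x|\le R\}$$

satisfies $\mathbb E\,e^{\varepsilon M_R^2}<\infty$ for some $\varepsilon=\varepsilon(R)>0$.

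The independence condition expresses the absence of feedback. For example, let $b(t,x)=F(x,Y_t)$ with $F$ smooth, where $Y$ is a stationary orbit of a smooth flow on a compact set, independent of the noise. This has regularity $1$, whether $Y$ is periodic or chaotic and whatever its dimension. Smooth stationary Gaussian force fields are also allowed. In general $b$ need not be Markovian or finite dimensional.

An intervention replaces $X_0$ by $X_0+a$ and solves (1) with the same $b$ and $W$. The linear response is

$$\mathcal R_{j\to i}(t)=\mathbb E\,[J_t]_{ij},\qquad \dot J_t=\nabla b(t,X_t)\,J_t,\quad J_0=I, \tag{2}$$

whenever the expectation exists. Equation (1) gives the increments of $W$ in terms of $(X,b)$. Thus $J_t$ and every perturbed trajectory are functions of $(X,b)$. We call the law of the process $X$ the *observed law*. If $X$ is ergodic, almost every infinite trajectory determines it.

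**Theorem 1.** *Let $(X,b)$ and $(\tilde X,\tilde b)$ be forced systems of regularity greater than $1/2$. If they have the same observed law, then $(X,b)$ and $(\tilde X,\tilde b)$ have the same law. In particular they have the same linear response, when it is defined, and the same response to every finite kick.*

The scalar linear case suggests why $1/2$ appears. Let $b=-ax+Y_t$, and normalize power spectra so that $\dot W$ has spectrum $1$. Then

$$P_X(\omega)=\frac{1+P_Y(\omega)}{\omega^2+a^2}.$$

If $P_Y=o(\omega^{-2})$, the coefficient of $\omega^{-4}$ at high frequency is $-a^2$, which gives the response $e^{-at}$. A forcing with Brownian roughness contributes at the same order. For a nonlinear random field there is no such formula, and we need correlations of all orders.

## III. Response theory framework

### A. Averages that can be computed from data

Associate with $b$ the scalar fields

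$$q=\tfrac12|b|^2+\tfrac12\operatorname{div}b,\qquad B(t,x)=\int_0^1 b(t,sx)\cdot x\,ds .$$

A *staircase* $\gamma$ on $[0,T]$ consists of finitely many rests and moves. During a rest it stays at one point. During a move it traverses a polygonal line instantaneously. Its action is

$$S_b(\gamma)=\sum_{\text{moves}}\int b(t,x)\cdot dx-\sum_{\text{rests}}\int q(t,x)\,dt. \tag{3}$$

If $\gamma$ starts at the origin, we write $x\gamma$ for the staircase that first moves straight from $x$ to the origin at time $0$ and then follows $\gamma$.

Below, $M$ denotes $M_R$ for a fixed $R$ large enough to contain all the paths considered. In that region $q\ge-dM/2$. Hence $e^{S_b(x\gamma)}\le e^{CM}$ for fixed $\gamma$ and bounded $x$.

**Proposition 1.** *Let $\chi\ge0$ be continuous with compact support, and let $\gamma$ be a staircase starting at the origin. Two forced systems of positive regularity with the same observed law give the same value to*

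$$I(\chi,\gamma)=\mathbb E\bigl[\chi(X_0)\,e^{S_b(X_0\gamma)}\bigr]. \tag{4}$$

The proof is in Appendix A. The idea is that reweighting the observed paths imitates an applied force, at the price of a bias equal to the exponential of a line integral of $b$. If the imitated force steers the system along $\gamma$, the mean bias is (4).

### B. Characteristics of the force

Define

$$c_{ij}=\partial_ib_j-\partial_jb_i,\qquad V(s,t,x)=B(t,x)-B(s,x)+\int_s^t\bigl[q(r,x)-q(r,0)\bigr]dr, \tag{5}$$

and put $\Omega(b)=(c,V)$. These are the reciprocal characteristics [11,12], in an integrated form that needs no time derivative of $b$. Suppose that a rest at the origin during $[s,t]$ is replaced by a straight move to $x$, a rest there, and a straight move back. The action then changes by $-V(s,t,x)$.

For a deterministic field $b$, let $p_b(s,x;t,y)$ be the transition density of (1), killed at explosion. To fix a jointly Borel version, we take the upper limit, as $n\to\infty$, of the transition probability to the ball of radius $1/n$ around $y$ divided by its volume.

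**Lemma 1.** *Let $b,\tilde b$ be continuous fields with continuous gradients, and suppose that $\Omega(b)=\Omega(\tilde b)$ on a time interval. Then there is $\psi\in C^{1,2}$ on that interval with*

$$\tilde b-b=\nabla\psi,\qquad \partial_t\psi+\tfrac12\Delta\psi+b\cdot\nabla\psi+\tfrac12|\nabla\psi|^2=0. \tag{6}$$

*For any staircase $\gamma$ from $(s,x)$ to $(t,y)$, replacing $b$ by $\tilde b$ multiplies both $e^{S_b(\gamma)}$ and $p_b(s,x;t,y)$ by $e^{\psi(t,y)-\psi(s,x)}$.*

*Proof.* The field $\tilde b-b$ has zero curl, so it equals $\nabla(\tilde B-B)$. Fix $t_0$ in the interval and put

$$\psi(t,x)=(\tilde B-B)(t,x)-\int_{t_0}^t(\tilde q-q)(r,0)\,dr .$$

The equality $V=\tilde V$ gives $\psi(t,x)-\psi(s,x)=-\int_s^t(\tilde q-q)(r,x)\,dr$. Thus $\partial_t\psi=q-\tilde q$, which is (6). By (3), the difference of the two actions is the integral of $d\psi$ along $\gamma$.

On paths that stay in a ball, the Girsanov density of the $\tilde b$-diffusion relative to the $b$-diffusion is $\exp\bigl(\int\nabla\psi\cdot dW-\frac12\int|\nabla\psi|^2dr\bigr)$. By Itô's formula and (6), this equals $e^{\psi(t,X_t)-\psi(s,x)}$. Let the ball grow. The claim for $p_b$ follows from the continuity of $\psi$. ∎

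## IV. Causality in non-linear systems with smooth forcing

### A. From the data to the characteristics

**Proposition 2.** *Among forced systems of regularity $\alpha>1/2$, the observed law determines the joint law of $(X,\Omega(b))$.*

*Proof.* Fix times $0=s_0<\dots<s_n=T$, points $z_0=0,z_1,\dots,z_K$, and an end point $y$. Let $\gamma_y$ rest at the origin during $[0,T]$ and then move straight to $y$.

*Step 1: random excursions.* For each $j$, choose a probability vector $(\theta_{j0},\dots,\theta_{jK})$. Divide $[s_{j-1},s_j]$ into $N$ equal steps. Independently in each step $[t,t']$, replace the rest of $\gamma_y$ by an excursion to $z_l$, with $l$ drawn from this vector. The average of (4) over these finitely many staircases is determined by the observed law. It equals

$$\mathbb E\Bigl[\chi(X_0)\,e^{S_b(X_0\gamma_y)}\prod_{j}\prod_{[t,t']}\sum_l\theta_{jl}\,e^{-V(t,t',z_l)}\Bigr]. \tag{7}$$

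For fixed $b$, each $V(t,t',z_l)$ is $O(N^{-\alpha})$. The logarithm of each factor is therefore $-\sum_l\theta_{jl}V(t,t',z_l)+O(N^{-2\alpha})$. The errors sum to $O(N^{1-2\alpha})$, which tends to zero because $\alpha>1/2$. Since $V$ is additive in time, the product converges to $\exp\bigl(-\sum_{j,l}\theta_{jl}V(s_{j-1},s_j,z_l)\bigr)$.

To pass to the limit in the expectation, we bound the integrand. For every choice of excursions, the rests contribute at most $e^{dMT/2}$. Put $\Delta_l=B(t',z_l)-B(t,z_l)$, so that $|\Delta_l|\le CMN^{-\alpha}$. Hoeffding's lemma gives

$$\sum_l\theta_{jl}e^{-\Delta_l}\le\exp\Bigl(-\sum_l\theta_{jl}\Delta_l+\tfrac12\max_l\Delta_l^2\Bigr).$$

The linear terms telescope within each interval $[s_{j-1},s_j]$. The integrand of (7) is thus at most $C\exp(CM+CN^{1-2\alpha}M^2)$, with $C$ independent of $N$. Dominated convergence applies.

*Step 2: loops.* We can also insert the following move at a time $s_j$. Go straight from the origin to $z_l$, run $L$ times around a coordinate square of signed area $\lambda/L$ with a corner at $z_l$, and come straight back. By Stokes' theorem, the action of this move is bounded by $2|\lambda|M$. As $L\to\infty$, it tends to $\lambda$ times the corresponding component of $c(s_j,z_l)$.

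Insert such loops for all $j,l$ and all coordinate planes, and let $L\to\infty$ before $N\to\infty$. We find that the observed law determines

$$\mathbb E\Bigl[\chi(X_0)\,e^{S_b(X_0\gamma_y)}\exp\Bigl(-\sum_{j,\,l\ge1}\theta_{jl}V(s_{j-1},s_j,z_l)+\sum_{j,l}\lambda_{jl}\cdot c(s_j,z_l)\Bigr)\Bigr].$$

The parameters $(\theta_{jl})_{l\ge1}$ and $(\lambda_{jl})$ range over a set with nonempty interior. A Laplace transform that is finite on an open set determines its measure. Let the times and points run through dense sets, and let $\chi$ vary. We conclude that, for every $y$, the observed law determines the $\sigma$-finite measure

$$m_y(\,\cdot\,)=\mathbb E\bigl[e^{S_b(X_0\gamma_y)}\,;\ (X_0,\Omega_T)\in\cdot\,\bigr],$$

where $\Omega_T$ is the restriction of $\Omega(b)$ to $[0,T]$.

*Step 3: removing the weight.* For $0=t_0<\dots<t_k=T$, consider

$$\kappa=e^{-S_b(x_0\gamma_{x_k})}\prod_{i=1}^k p_b(t_{i-1},x_{i-1};t_i,x_i).$$

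By Lemma 1, $\kappa$ depends on $b$ only through $\Omega_T$. A Borel function that is constant on the fibres of a Borel map between Polish spaces is a Borel function of that map; this follows from Lusin's separation theorem [17, §14]. Hence $\kappa=\kappa(\Omega_T;x_0,\dots,x_k)$ for a Borel function that does not depend on the system.

Given $b$, the process $X$ is Markov with transition density $p_b$. For every Borel $F\ge0$ we therefore have

$$\mathbb E\,F(X_{t_0},\dots,X_{t_k},\Omega_T)=\int dx_1\cdots dx_k\int F\,\kappa\;m_{x_k}(dx_0,d\Omega_T).$$

The right side is determined by the observed law. Stationarity extends the conclusion to the whole time axis. ∎

### B. From the characteristics to the force

*Proof of Theorem 1.* By Proposition 2, $\Omega(b)$ and $\Omega(\tilde b)$ have the same law. Draw $\Omega$ from this law. Then draw $(X,b)$ and $(\tilde X,\tilde b)$ independently from their conditional laws given $\Omega$.

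The map $b\mapsto\Omega(b)$ commutes with time shifts, so this coupling is stationary. Given $(b,\tilde b)$, the processes $X$ and $\tilde X$ are independent diffusions with drifts $b$ and $\tilde b$.

Lemma 1 provides a function $\psi$ on $\mathbb R\times\mathbb R^d$. Put $g=\tilde b-b=\nabla\psi$. Itô's formula and (6) give

$$d\psi(t,X_t)=g(t,X_t)\cdot dW_t-\tfrac12|g(t,X_t)|^2dt,$$

$$d\psi(t,\tilde X_t)=g(t,\tilde X_t)\cdot d\tilde W_t+\tfrac12|g(t,\tilde X_t)|^2dt .$$

The difference $D_t=\psi(t,\tilde X_t)-\psi(t,X_t)$ is the integral of $g(t,\cdot)$ along the segment from $X_t$ to $\tilde X_t$. It is therefore stationary. On the other hand,

$$D_t-D_0=N_t+\tfrac12\langle N\rangle_t,\qquad \langle N\rangle_t=\int_0^t\bigl(|g(s,X_s)|^2+|g(s,\tilde X_s)|^2\bigr)ds,$$

where $N$ is a continuous local martingale.

On the event $\langle N\rangle_\infty=\infty$ we have $N_t/\langle N\rangle_t\to0$, and hence $D_t\to+\infty$. Since the law of $D_t$ does not depend on $t$, this event has probability zero. The increments $\langle N\rangle_{n+1}-\langle N\rangle_n$ thus tend to zero almost surely. They are identically distributed, so they vanish. It follows that $g(t,X_t)=0$.

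Given $(b,\tilde b)$, the variable $X_t$ has full support, by Girsanov's theorem applied in large balls. By continuity, $g\equiv0$ almost surely.

The fields $b$ and $\tilde b$ are therefore equal and conditionally independent given $\Omega$. Their conditional laws must be the same point mass. Thus one measurable map $\beta$ gives both $b=\beta(\Omega(b))$ and $\tilde b=\beta(\Omega(\tilde b))$. The theorem now follows from Proposition 2. ∎

### C. Learned models

The following consequence concerns the strategy of [3], which is to fit a model and then perturb it.

**Corollary.** *Let $(X,b)$ and $(X^n,b^n)$ be forced systems of a common regularity $\alpha>1/2$. Suppose that for each $R$ there is $\varepsilon>0$ with $\sup_n\mathbb E\,e^{\varepsilon(M_R^n)^2}<\infty$. If $X^n\to X$ in law on path space, then $(X^n,b^n,\nabla b^n)\to(X,b,\nabla b)$ in law, for locally uniform convergence. If the matrices $J_t^n$ are also uniformly integrable, the responses (2) converge.*

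*Proof.* The Arzelà–Ascoli theorem and stationarity give tightness. The increments of $W$ are continuous functions of $(X,b)$, so every limit point is a forced system. It has regularity $\alpha$ because $M_R$ is lower semicontinuous. It has the observed law of $X$, so Theorem 1 identifies it. Finally, $J_t$ is a continuous function of $(X,\nabla b)$. ∎

## V. Linear systems with rough forcing

We now show that the exponent in Theorem 1 cannot be lowered below $1/2$. The construction uses the spectral ambiguity discussed in [10], while keeping the white noise fixed.

**Theorem 2.** *Let $A_0$ and $A$ be real matrices whose eigenvalues have positive real parts. Suppose that $A-A_0$ is symmetric and that $A^\top A-A_0^\top A_0$ is positive semidefinite. Then there is a stationary Gaussian process $Y$ such that the forced systems with*

$$b(t,x)=-A_0x\qquad\text{and}\qquad\tilde b(t,x)=-Ax+Y_t$$

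*have the same observed law. Both have regularity $\alpha$ for every $\alpha<1/2$.*

*Proof.* Put

$$H_A(\omega)=(i\omega+A)^*(i\omega+A)=\omega^2+i\omega(A^\top-A)+A^\top A .$$

The unforced system with matrix $A$ has power spectrum $H_A^{-1}$. By assumption, $H_A-H_{A_0}$ is constant and positive semidefinite. Hence

$$P_Y=(i\omega+A)\bigl(H_{A_0}^{-1}-H_A^{-1}\bigr)(i\omega+A)^*$$

is positive semidefinite and $O(\omega^{-2})$. It also satisfies $P_Y(-\omega)=\overline{P_Y(\omega)}$.

Let $Y$ be a centered real Gaussian process with this spectrum, independent of $W$. The stationary solution of the second system is centered and Gaussian, with spectrum $H_{A_0}^{-1}$. The observed laws therefore agree. Moreover $\mathbb E|Y_t-Y_0|^2=O(|t|)$, so the theorems of Kolmogorov and Fernique give the stated regularity. ∎

For example, take

$$A_0=\begin{pmatrix}1&0\\-1&1\end{pmatrix},\qquad A=\begin{pmatrix}3&1\\0&3\end{pmatrix},\qquad A^\top A-A_0^\top A_0=\begin{pmatrix}7&4\\4&9\end{pmatrix}.$$

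The first system has $\mathcal R_{1\to2}=te^{-t}$ and $\mathcal R_{2\to1}=0$. The second has $\mathcal R_{1\to2}=0$ and $\mathcal R_{2\to1}=-te^{-3t}$. The causal arrow is reversed, and no statistic of $X$ detects the change.

The absence of feedback is also needed, even for smooth forces. Take $b=-x+Y_t$, with $Y$ Gaussian of spectrum $3/(1+\omega^2)^2$. This system has regularity $1$ and response $e^{-t}$. Its spectrum is $|h(i\omega)|^2$, where

$$h(s)=\frac{s^2+\sqrt6\,s+2}{(s+1)^3}.$$

Write $1/h(s)=s+a+\hat K(s)$, where $\hat K$ is the Laplace transform of an exponentially decaying kernel $K$. The equation

$$\dot X_t=-aX_t-\int_0^\infty K(r)X_{t-r}\,dr+\dot W_t$$

has the same observed law, and its hidden force is $C^1$ in time. That force depends on the past of $X$, and the response has Laplace transform $h(s)\ne1/(s+1)$.

## VI. Non-linear systems with rough forcing

Call a forced system *additive* if $b(t,x)=f(x)+Y_t$ with $f$ deterministic. Say that $f$ is *nonlinear of order $k$* if no projection $v\cdot f$ with $v\neq0$ is a polynomial of degree less than $k$.

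**Theorem 3.** *Let $k\ge2$. Consider two additive systems $(X,f+Y)$ and $(\tilde X,\tilde f+\tilde Y)$ of regularity $\alpha>1/k$ with the same observed law. Suppose that $f$ is nonlinear of order $k$. Suppose also that either $\tilde f$ is nonlinear of order $k$, or the law of $Y_0$ is not carried by an affine hyperplane. Then $(X,b)$ and $(\tilde X,\tilde b)$ have the same law. In particular $\tilde f-f$ is constant, and all responses agree.*

*Proof.* Let $\lambda$ be a finitely supported signed measure on $\mathbb R^d$ that annihilates all polynomials of degree less than $k$. In an additive system, an excursion from the origin to $x$ during $[s,s+\delta]$ has weight

$$w_\delta(x)=\exp\Bigl(-x\cdot(Y_{s+\delta}-Y_s)-\int_s^{s+\delta}q(r,x)\,dr\Bigr).$$

Taylor's formula gives $\int e^{-x\cdot(Y_{s+\delta}-Y_s)}\lambda(dx)=O(\delta^{k\alpha})=o(\delta)$. Therefore

$$-\frac1\delta\int w_\delta\,d\lambda\ \longrightarrow\ \int q(s,x)\,\lambda(dx). \tag{8}$$

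The left side is bounded by $Ce^{CM}$ uniformly in $\delta\le1$, because $-dM/2\le q\le C(1+M^2)$.

A function annihilated by all such $\lambda$ is a polynomial of degree less than $k$. We can thus choose $\lambda_1,\dots,\lambda_n$ so that the vectors $\int f\,d\lambda_i$ span $\mathbb R^d$. If $\tilde f$ is nonlinear of order $k$, we arrange the same for $\tilde f$. Put $Q_t=\bigl(\int q(t,\cdot)\,d\lambda_i\bigr)_{i\le n}$, and define $\tilde Q_t$ likewise. Then

$$Q_t=a+LY_t,\qquad\tilde Q_t=\tilde a+\tilde L\tilde Y_t,$$

with deterministic coefficients, and $L$ has rank $d$.

Let $\gamma_\ell$ rest at the origin during $[0,T]$ and then follow a polygon $\ell$. Insert excursions at distinct times in $(0,T)$, and apply Proposition 1 and (8). The two systems give the same value to

$$\mathbb E\Bigl[\chi(X_0)\,e^{S_b(X_0\gamma_\ell)}\prod_jQ^{i_j}_{s_j}\Bigr].$$

By continuity this holds for all $s_j\in[0,T]$, distinct or not. Since $|Q|\le C(1+M^2)$, these weighted measures have an exponential moment and are determined by their moments. Hence the law of $(X_0,Q|_{[0,T]})$, weighted by $e^{S_b(X_0\gamma_\ell)}$, is the same in both systems.

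The weights are positive, so the laws of $Q_T$ and $\tilde Q_T$ are equivalent. If $Y_0$ is not carried by a hyperplane, their common support spans an affine space of dimension $d$. Under either hypothesis, then, $\tilde L$ has rank $d$. There are thus affine maps $\beta,\tilde\beta$ from $\mathbb R^n$ to vector fields with $b(t,\cdot)=\beta(Q_t)$ and $\tilde b(t,\cdot)=\tilde\beta(\tilde Q_t)$.

Compare the weighted law for $\ell$ with the one for the trivial polygon. Its relative density is $\exp\int_\ell\beta(Q_T)\cdot dx$ when computed in the first system. It is the same expression with $\tilde\beta$ when computed in the second. Taking all polygons with rational vertices shows that $\beta=\tilde\beta$ almost everywhere for the law of $\tilde Q_T$. By stationarity and continuity, $\tilde b(t,\cdot)=\beta(\tilde Q_t)$ for all $t$.

The weight is therefore the same function of $(X_0,Q)$ in both systems, and we may divide by it. So $(X_0,b|_{[0,T]})$ has the same law in both. Solving (1) and using stationarity completes the proof. ∎

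Consider the three-particle model of [2,3], with on-site potential $(1-r)x^2+rx^4$ and symmetric linear couplings. For $r>0$, the cubic part of $v\cdot f$ is $-4r\sum_iv_ix_i^3$, so $f$ is nonlinear of order $3$. Theorem 3 applies to additive hidden forcing of any regularity above $1/3$, which includes Ornstein–Uhlenbeck forcing. For $r=0$, Theorem 2 with $A=A_0+\mu I$, $\mu>0$, gives a continuum of different responses with the same observed law. In this model it is the nonlinearity that separates the links from a rough common cause.

## VII. Conclusions

We have asked whether the response of a noisy nonlinear system can be inferred from passive data when its external causes are not recorded. For stationary systems of the form (1), with no feedback and sub-Gaussian local norms, the answer depends on the roughness of the force. Above the Hölder exponent $1/2$, the observed law determines the whole random force field in law, jointly with the path. Below it, a link can be reversed without changing the data. For additive forcing, nonlinearity of order $k$ restores identifiability above the exponent $1/k$.

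We have not decided the case $\alpha=1/2$, nor whether $1/k$ is optimal for $k\ge3$. Our argument uses the full continuous-time law, including rare paths. How many data are needed to estimate a given response, and how this number grows as $\alpha$ approaches $1/2$, remain open.

## References

[1] E. Aurell and G. Del Ferraro, J. Phys.: Conf. Ser. **699**, 012002 (2016).

[2] M. Baldovin, F. Cecconi and A. Vulpiani, Phys. Rev. Research **2**, 043436 (2020).

[3] S. Chibbaro, C. Furtlehner, T. Marchetta, A.-T. Pantea and D. Rossetti, *Building causation links in stochastic nonlinear systems from data*, arXiv:2509.07701.

[4] M. Baldovin, F. Cecconi, A. Provenzale and A. Vulpiani, Sci. Rep. **12**, 15320 (2022).

[5] L. Pennig, S. W. Mogensen and N. Kilbertus, *Instrumental variables in continuous-time stochastic processes*, arXiv:2611.07674.

[6] A. L. Garcez Vicente and S. Salehkaleybar, *Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables*, arXiv:2610.31310.

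[7] A. P. Browning, M. J. Chappell, H. Rahkooy, T. E. Loman and R. E. Baker, *Exact identifiability analysis for a class of partially observed near-linear stochastic differential equation models*, arXiv:2503.19241.

[8] Y. Guan, G. L. Page, B. J. Reich, M. Ventrucci and S. Yang, *Spectral adjustment for spatial confounding*, Biometrika **110**, 699 (2023).

[9] F. Schur and J. Peters, *DecoR: Deconfounding time series with robust regression*, arXiv:2406.07005.

[10] D. Lucente, A. Baldassarri, A. Puglisi, A. Vulpiani and M. Viale, *Inference in non-equilibrium systems from incomplete information: the case of linear systems and its pitfalls*, arXiv:2205.08961.

[11] A. J. Krener, *Reciprocal diffusions and stochastic differential equations of second order*, Stochastics **24**, 393 (1988).

[12] J. M. C. Clark, *A local characterization of reciprocal diffusions*, in *Applied Stochastic Analysis* (Gordon and Breach, 1991).

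[13] L. Onsager and S. Machlup, Phys. Rev. **91**, 1505 (1953).

[14] L. C. Young, *Lectures on the Calculus of Variations and Optimal Control Theory* (Saunders, 1969).

[15] Ya. G. Sinai, J. Stat. Phys. **64**, 1 (1991).

[16] O. Adelman and N. Enriquez, *Random walks in random environment: what a single trajectory tells*, Israel J. Math. **142**, 205 (2004).

[17] A. S. Kechris, *Classical Descriptive Set Theory* (Springer, 1995).

## Appendix A: Staircase averages from the observed law

We prove Proposition 1 by writing (4) as a limit of expectations of functions of $X$ alone.

*a. Reweighting.* Let $u_t(X)$ be a bounded, nonanticipating, piecewise constant control on a bounded interval starting at $0$. Let $X^u$ solve $dX^u=(b+u)\,dt+dW$ from $X_0$. For every Borel path functional $\Phi\ge0$ on that interval,

$$\mathbb E\Bigl[\Phi(X)\,e^{\int u\cdot dX-\frac12\int|u|^2dt}\Bigr]=\mathbb E\Bigl[\Phi(X^u)\,e^{\int b(t,X^u_t)\cdot u_t(X^u)\,dt}\Bigr]. \tag{A1}$$

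To see this, insert (1) on the left and change measure with the density $\exp(\int u\cdot dW-\frac12\int|u|^2dt)$. The process $W$ is a Brownian motion in the filtration enlarged by the whole field $b$, so the law of $(b,X_0)$ is unchanged. Girsanov's theorem and pathwise uniqueness give (A1). Its left side depends only on the observed law.

*b. Steering.* Choose times $0=t_0<\dots<t_N=T$ of mesh at most $\delta$ that include all the moves of $\gamma$. Let $y_i$ be the resting point on $(t_{i-1},t_i)$, and put $y_0=0$. Let $\ell_i$ be the move at time $t_i$, which starts at $y_i$ and may be trivial.

Choose $R\ge T+1$ so that the ball of radius $R/2$ contains the unit neighborhoods of $\gamma$ and of the support of $\chi$. Fix $\varrho\in(0,1)$ and a continuous function $\vartheta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$.

On $[t_i,t_i+\epsilon]$, let $u$ be the velocity of the constant-speed path that goes straight from $X_{t_i}$ to $y_i$ and then follows $\ell_i$. Set $u=0$ at other times, and also on this interval if $|X_{t_i}|>R$. Take

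$$\Phi=\chi(X_0)\;\vartheta\Bigl(R^{-1}\sup_{[0,T+\epsilon]}|X|\Bigr)\prod_{i=1}^N\vartheta\Bigl(\varrho^{-1}\sup_{[t_{i-1}+\epsilon,\,t_i]}|X-y_i|\Bigr).$$

Where $\Phi\neq0$, the exponent on the right of (A1) is at most $M$ times the total length of the steering paths. This length is bounded independently of $\epsilon$.

Let $\epsilon\to0$ with $(b,W,X_0)$ fixed. During steering, $X^u$ follows the prescribed polygon up to $o(1)$. Between steering intervals it converges to the solution of (1) restarted from $y_i$ at time $t_{i-1}$, until the cutoff vanishes. Given $(b,X_0)$, these restarted solutions are independent. By dominated convergence, (A1) tends to

$$\mathbb E\Bigl[\chi(X_0)\exp\Bigl(-B(0,X_0)+\sum_{i=0}^N\int_{\ell_i}b(t_i,x)\cdot dx\Bigr)\prod_{i=1}^Nk_i\Bigr]. \tag{A2}$$

Here $k_i$ is the conditional mean, given $b$, of the $i$th cutoff times the exponential of the line integral of $b(t_i,\cdot)$ along the return segment to $y_i$.

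*c. One short rest.* Write $y=y_i$, shift the interval $[t_{i-1},t_i]$ to $[0,\tau]$, and put $v=b(\tau,y)$. Because of the cutoff, we may compose $b$ with the projection onto the ball of radius $\varrho$ around $y$. Girsanov's theorem gives

$$k_i=\mathbb E_w\Bigl[\vartheta\bigl(\varrho^{-1}\sup_{[0,\tau]}|w|\bigr)\,e^{G}\Bigr],\qquad G=G_1+G_2+G_3,$$

where $w$ is a standard Brownian motion and

$$G_1=\int_0^\tau\bigl(b(t,y+w_t)-v\bigr)\cdot dw_t,$$

$$G_2=-w_\tau\cdot\int_0^1\bigl(b(\tau,y+sw_\tau)-v\bigr)ds,\qquad G_3=-\frac12\int_0^\tau|b(t,y+w_t)|^2dt .$$

Fix $b$ and let $\tau\to0$. The following estimates are uniform in $i$.

- $G_1$ is centered, and $\|G_1\|_4^2=O(\tau^2+\tau^{1+2\alpha})$.
- $|G_2|\le\frac12M|w_\tau|^2$, and $\mathbb E_wG_2=-\frac\tau2\operatorname{div}b(\tau,y)+O(\tau^{1+\alpha/2})$.
- $|G_3|\le\frac12M^2\tau$, and $\mathbb E_wG_3=-\frac\tau2|v|^2+O(\tau^{1+\alpha/2})$.

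Moreover $\mathbb E_we^{2|G|}$ stays bounded, and the cutoff differs from $1$ with probability exponentially small in $1/\tau$. Using $|e^G-1-G|\le G^2e^{|G|}$, we obtain

$$k_i=1-\tau\,q(\tau,y)+O(\tau^{1+\alpha/2}).$$

As $\delta\to0$, the product of the $k_i$ thus tends to the exponential of the second term of (3). The integrand of (A2) converges to that of (4).

*d. Domination.* Put $\eta=\varrho+\delta^\alpha$. The integrand of $G_1$ is bounded by $\eta M$, so $\mathbb E_we^{2G_1}\le e^{2\eta^2M^2\tau}$. We also have

$$\mathbb E_w\bigl[\mathbf 1_{|w_\tau|\le\varrho}\,e^{M|w_\tau|^2}\bigr]\le\exp\bigl(2dM\tau+4\varrho^2M^2\tau\bigr).$$

For $M\tau\le\frac14$ this follows from the Gaussian integral $(1-2M\tau)^{-d/2}$. For $M\tau>\frac14$ it follows from the bound $e^{M\varrho^2}$. Since $G_3\le0$, the Cauchy–Schwarz inequality gives

$$\prod_ik_i\le\exp\bigl(dMT+3\eta^2M^2T\bigr).$$

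The remaining factors in (A2) are at most $Ce^{CM}$, uniformly in $\delta$. Choose $\varrho$ so small that $e^{12\varrho^2TM^2+CM}$ is integrable in both systems. Once $\delta^\alpha\le\varrho$, a constant multiple of this function dominates the integrand. Hence (A2) converges to $I(\chi,\gamma)$ in both systems. The values of (A2) agree by (A1), and so do their limits. ∎
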